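\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Dir}{\operatorname{Dir}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\sc Expected Model Approximation Errors\\ by Counting Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mont\'ufar and Rauh computed the Dirichlet average of the Kullback-Leibler divergence from four classes of statistical models. Under the uniform prior they found the common limit $1-\gamma$ for small models that contain the uniform distribution. We derive their formulas and asymptotics from one short argument that treats all the classes together. It needs no asymptotic expansion: two applications of Jensen's inequality enclose the expected divergence, and the gap between the bounds counts the parameters of the model. For $d$ parameters and $N$ states, the distance to the limit is at most $(d+1)/N$.
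\end{abstract}

\section{Introduction}

For probability distributions $p$ and $q$ on a set $\X$ with $N$ elements, the \emph{Kullback-Leibler divergence} is
\[
D(p\|q)=\sum_{x\in\X}p_x\log\frac{p_x}{q_x},
\]
with natural logarithms. A \emph{model} $\M$ is a set of distributions on $\X$, and $D(p\|\M)=\inf_{q\in\M}D(p\|q)$ is the error with which it approximates $p$. When $p$ is random, the expectation $\av{D(p\|\M)}$ describes how well the model fits a typical target.

Mont\'ufar and Rauh~\cite{MR} determined this expectation, under any Dirichlet prior, for independence models, convex exponential families, mixtures of products with disjoint supports, and decomposable models. Their main result, stated as Theorems~1--6, consists of these closed formulas, the corresponding ones for entropies and single distributions, and their asymptotics. (We follow the arXiv version of~\cite{MR}.) For the uniform prior the error is close to $1-\gamma$, where $\gamma$ is Euler's constant, whenever such a model is small and contains the uniform distribution~$u$.

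Their proof takes the classes one at a time. For each it starts from a formula for $D(p\|\M)$, averages it with the integrals of Wolpert and Wolf~\cite{WW}, and expands the outcome. Shorter evaluations of those integrals are known: Hutter~\cite{Hutter} differentiates a moment of the beta distribution, and Archer, Park and Pillow~\cite{APP} use size-biased sampling.

Here we remove the separate calculations and the expansions. All the models are products of freely chosen probability vectors. For such a model, $\av{D(p\|\M)}$ is the divergence at the prior mean with logarithms replaced by harmonic numbers. Jensen's inequality bounds the effect of the replacement on both sides. For the uniform prior and a model of this kind with $d$ parameters that contains $u$, the result is
\begin{equation}\label{eq:intro}
1-\gamma-\frac{d+1}{N}\;\le\;\av{D(p\|\M)}\;\le\;1-\gamma .
\end{equation}

Two ingredients are borrowed. The parametrization is a variant of the staged trees of Smith and Anderson~\cite{SA}, and we maximize the likelihood in the way that is standard for them, see~\cite[Section~3]{DMS}. The averages come from the classical representation of a Dirichlet vector by gamma variables, used as in Page's work on quantum entropy~\cite[eqs.~(13)--(14)]{Page}. Both steps are proved below. Parameter counts are also familiar as first-order corrections to expected entropies and mutual information~\cite{Hutter,Scutari}; in our argument the count appears in a bound valid for every Dirichlet prior.

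Section~\ref{sec:prelim} puts the models into a common form. Section~\ref{sec:results} states the theorem and lists the results of~\cite{MR} as special cases, and Section~\ref{sec:disc} compares the two proofs. All proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

For a vector $v$ indexed by $\X$ and a set $A\subseteq\X$ we write $v(A)=\sum_{x\in A}v_x$.

\subsection{Statistical models}\label{ssec:models}

A \emph{split} is a nonempty set $C\subseteq\X$ together with a partition of $C$ into nonempty \emph{blocks}. Fix a finite list of splits and a positive function $w$ on $\X$. Sums over $C$ run through the splits in the list, and sums or products over $B$ run through all their blocks, with repetitions. The set from which the block $B$ was cut is denoted $C_B$.

A parameter $\theta=(\theta_B)$ consists of one probability vector on the blocks of each split. Put
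\[
q_\theta(x)=w_x\prod_{B\ni x}\theta_B .
\]
We call a model $\M$ a \emph{split model} if all its elements have this form and it contains $q_\theta$ for every strictly positive $\theta$. Its number of parameters is
\[
d=\#\text{blocks}-\#\text{splits}.
\]
A single positive distribution $q$ is a split model with no splits, $w=q$ and $d=0$.

We now list the four classes of~\cite{MR}. Except in (b), we take $w=1$ and $\X=\X_1\times\dots\times\X_n$, with $N_j=|\X_j|$ and $N_S=\prod_{j\in S}N_j$.

\begin{itemize}
\item[(a)] The \emph{independence model} $\M_1$ consists of the products $\prod_j\theta_j(x_j)$. For each $j$, split $\X$ by the value of $x_j$. Then $d=\sum_j(N_j-1)$.

\item[(b)] Let $\varrho=\{A_1,\dots,A_K\}$ be a partition of $\X$ and $\nu$ a positive function on $\X$. The closed \emph{convex exponential family} $\M_{\varrho,\nu}$ consists of the distributions that equal $\theta_k\nu_x/\nu(A_k)$ on $A_k$. For $\nu=u$ it is a \emph{partition model}. Use the one split $\varrho$ and $w_x=\nu_x/\nu(A_k)$ on $A_k$. Then $d+1=K$.

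\item[(c)] Suppose that each block of $\varrho$ is a product $A_k=\X_{1,k}\times\dots\times\X_{n,k}$, and let $G_k=\{j:|\X_{j,k}|>1\}$. The \emph{mixture of products with disjoint supports} $\M_1^\varrho$ consists of the distributions that equal $\theta_k\prod_{j\in G_k}\theta_{k,j}(x_j)$ on $A_k$, with $\theta_{k,j}$ a distribution on $\X_{j,k}$. Use the split $\varrho$, and for each $k$ and $j\in G_k$ split $A_k$ into the sets $A_{kjv}=\{x\in A_k:x_j=v\}$, $v\in\X_{j,k}$. Then $d+1=K+\sum_k\sum_{j\in G_k}(|\X_{j,k}|-1)$.

\item[(d)] Let $V$ be the set of facets of a simplicial complex $\Scal$ with vertex set $\{1,\dots,n\}$. The model $\M_\Scal$ consists of the distributions $\prod_{S\in V}\Phi_S(x_S)$ with positive factors. It is \emph{decomposable} if there is a \emph{junction tree} $(V,E)$, that is, a tree in which the facets containing any given $j$ form a subtree~\cite{Lauritzen}. In sums over $E$, an edge stands for the intersection of its ends.

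Choose a root. Let $R_S$ be the intersection of $S$ with its parent, and $R_S=\emptyset$ at the root. For each $S$ and each value of $x_{R_S}$, split the set of states with that value according to $x_S$. Then $d+1=\sum_{S\in V}N_S-\sum_{R\in E}N_R$.
\end{itemize}

The first three are split models by definition. For (d) this is the usual factorization into conditional distributions, which we verify in Appendix~\ref{ssec:cases}.

\subsection{Dirichlet priors}

For $\ba\in(0,\infty)^\X$, the prior $\Dir_{\ba}$ has density proportional to $\prod_xp_x^{\alpha_x-1}$ on the probability simplex. Its normalizing constant will not be needed. We put $\alpha=\sum_x\alpha_x$ and $\bar p=\ba/\alpha$. In the \emph{symmetric case} all $\alpha_x$ equal some $a>0$, so that $\alpha=Na$ and $\bar p=u$. The uniform prior is the case $a=1$.

\section{Expected entropies and approximation errors}\label{sec:results}

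For $z>-1$ let $h(z)=\Gamma'(z+1)/\Gamma(z+1)+\gamma$. This smooth function satisfies $h(0)=0$ and $h(z)=h(z-1)+1/z$ for $z>0$, so it interpolates the harmonic numbers. For $z>0$ put
\[
g(z)=h(z)-\log z-\gamma .
\]
Then $g(1)=1-\gamma$, and $g$ tends to $0$ along the integers, by the definition of $\gamma$. The proof of the theorem will also show that $g$ is non-increasing and that $0\le g(z)\le1/z$. All constants implied by $O(\cdot)$ in this section are absolute.

\begin{thm}\label{thm:main}
Let $\M$ be a split model with $d$ parameters, and let $p\sim\Dir_{\ba}$. Then
\begin{equation}\label{eq:exact}
\begin{split}
\av{D(p\|\M)}={}&\sum_x\bar p_x\bigl(h(\alpha_x)-\log w_x\bigr)-h(\alpha)\\
&-\sum_B\bar p(B)\,h(\alpha(B))+\sum_C\bar p(C)\,h(\alpha(C)).
\end{split}
\end{equation}
Moreover,
\begin{equation}\label{eq:bound}
\av{D(p\|\M)}=D(\bar p\|\M)+\sum_x\bar p_x\,g(\alpha_x)-\varepsilon,
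\qquad 0\le\varepsilon\le\frac{d+1}{\alpha}.
\end{equation}
\end{thm}

In the symmetric case the sum in~\eqref{eq:bound} is $g(a)=h(a)-\log a-\gamma$. Taking $a=1$ and $u\in\M$ gives~\eqref{eq:intro}.

For the special cases we abbreviate $\eta=\sum_x\bar p_xh(\alpha_x)$ and write $H$ for the Shannon entropy.

\begin{cor}[{\cite[Theorems 1 and 2.a]{MR}}]\label{cor:point}
Let $p\sim\Dir_{\ba}$ and let $q$ be fixed. Then $\av{H(p)}=h(\alpha)-\eta$ and
\[
\av{D(p\|q)}=\eta-h(\alpha)-\sum_x\bar p_x\log q_x=D(\bar p\|q)+O(N/\alpha).
\]
In the symmetric case,
\begin{align*}
\av{H(p)}&=h(Na)-h(a)=\log N-g(a)+g(Na),\\
\av{D(p\|q)}&=D(u\|q)+g(a)-g(Na).
\end{align*}
\end{cor}

The four limiting regimes in~\cite[Theorem~1]{MR} can be read off from $D(p\|u)=\log N-H(p)$, using $g(z)=O(1/z)$ for large $N$ or $a$, and $h(z)=O(z)$ for $a\to0$. Also, $\av{D(p\|u)}$ increases to $g(a)$ as $N\to\infty$. Hence $g(a)$ bounds the expected error of every model that contains $u$.

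The averages used for Theorem~\ref{thm:main} also cover a random second argument.

\begin{prop}[{\cite[Theorems 2.b and 2.c]{MR}}]\label{prop:second}
Let $q\sim\Dir_{\bb}$ and $\beta=\sum_x\beta_x$. For fixed $p$,
\[
\av{D(p\|q)}=\sum_xp_x\bigl(\log p_x-h(\beta_x-1)\bigr)+h(\beta-1),
\]
which exceeds $D(p\|\bb/\beta)$ by an amount between $0$ and $\sum_xp_x/\beta_x$. If instead $p\sim\Dir_{\ba}$ is independent of $q$, then
\begin{align*}
\av{\textstyle\sum_xp_x\log q_x}&=\sum_x\bar p_xh(\beta_x-1)-h(\beta-1),\\
\av{D(p\|q)}&=\sum_x\bar p_x\bigl(h(\alpha_x)-h(\beta_x-1)\bigr)+h(\beta-1)-h(\alpha).
\end{align*}
For $\bb=\ba$ the last expression equals $(N-1)/\alpha$.
\end{prop}

For a composite system let $\eta_S=\sum_A\bar p(A)h(\alpha(A))$, where $A$ runs through the $N_S$ fibres of $x\mapsto x_S$. Thus $\eta_\emptyset=h(\alpha)$. The symmetric forms of the formulas below are obtained by inserting $\eta=h(a)$ and $\eta_S=h(Na/N_S)$.

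\begin{cor}[{\cite[Theorems 3--6]{MR}}]\label{cor:models}
Let $p\sim\Dir_{\ba}$.
\begin{itemize}
\item[(a)] The marginal entropies and the multi-information $D(p\|\M_1)$ satisfy
\[
\av{H(X_j)}=h(\alpha)-\eta_{\{j\}},\qquad
\av{D(p\|\M_1)}=\eta+(n-1)h(\alpha)-\sum_j\eta_{\{j\}}.
\]
In the symmetric case these are $\log N_j+O(N_j/(Na))$ and $g(a)+O(n\max_jN_j/(Na))$, respectively.

\item[(b)] For a convex exponential family,
\begin{align*}
\av{D(p\|\M_{\varrho,\nu})}={}&\sum_x\bar p_x\bigl(h(\alpha_x)-\log\nu_x\bigr)\\
&-\sum_k\bar p(A_k)\bigl(h(\alpha(A_k))-\log\nu(A_k)\bigr).
\end{align*}
Let $L_k=|A_k|$ and rescale $\nu$ on each block so that $\nu(A_k)=L_k/N$, which does not change the model. In the symmetric case the expectation is
\[
h(a)-\sum_k\frac{L_k}{N}\bigl(h(L_ka)-\log L_k\bigr)+D(u\|\nu),
\]
and this is $g(a)+D(u\|\nu)+O(K/(Na))$.

\item[(c)] For a mixture of products with disjoint supports,
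\[
\av{D(p\|\M_1^\varrho)}=\eta+\sum_k(|G_k|-1)\,\bar p(A_k)h(\alpha(A_k))
-\sum_{k,j,v}\bar p(A_{kjv})h(\alpha(A_{kjv})).
\]
Suppose that all $N_j=N_1$ and that $A_k$ is a cylinder set of size $N_1^{m_k}$, where $m_k=|G_k|$. In the symmetric case the expectation is
\[
h(a)+\sum_kN_1^{m_k-n}\bigl((m_k-1)h(N_1^{m_k}a)-m_kh(N_1^{m_k-1}a)\bigr).
\]
If all $m_k\ge1$, this is $g(a)+O\bigl(\max_km_k/(N_1^{m_k-1}a)\bigr)$.

\item[(d)] For a decomposable model,
\[
\av{D(p\|\M_\Scal)}=\eta-\sum_{S\in V}\eta_S+\sum_{R\in E}\eta_R .
\]
Let $\delta=\max_{S\in V}N_S/N$. In the symmetric case the expectation is $g(a)-\varepsilon$, where
\[
0\le\varepsilon\le\frac{\delta}{a}\,\min\bigl\{|V|,\;1+\log_2(1/\delta)\bigr\}.
\]
\end{itemize}
\end{cor}

In~\cite{MR} the formulas (c) and (d) are written with additional multiples of $h(\alpha)$, whose coefficients sum to zero. The condition $m_k\ge1$ is implicit there, since the hypothesis divides by $m_k$.

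\section{Discussion}\label{sec:disc}

The shortest earlier proof that we know is that of~\cite{MR}, with Hutter's calculation in place of~\cite{WW}. It has three stages, which compare with ours as follows.
\begin{itemize}
\item The basic averages are obtained there from the aggregation property and the value of the Dirichlet integral. Here they come from one substitution. If those two facts are granted, Hutter's calculation is just as short; the saving lies in the next two stages.
\item Four formulas for $D(p\|\M)$ are needed there, and each is averaged separately. Here there is one formula, which follows from $D\ge0$.
\item For each class, $h$ is expanded there, the logarithms are cancelled and the remainders are collected. Here this stage reduces to Jensen's inequality for the averages already computed. The logarithms need no attention, because together they form $D(\bar p\|\M)$.
\end{itemize}

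The parameter count also clarifies two remainder terms in the arXiv version of~\cite{MR}. In the following examples the prior is uniform, and we use the classical expansion $g(k)=1/(2k)+O(1/k^2)$ for integers $k$, which plays no role in the proofs.

The remainder $O(1/N)$ in~\cite[Theorem~4]{MR} has to be read with $K$ and $a$ fixed, and it then follows from Corollary~\ref{cor:models}(b). Indeed, a partition model with $K$ equal blocks has $\varepsilon=g(N/K)\sim K/(2N)$ as $N/K\to\infty$. This also shows that the order $(d+1)/N$ in~\eqref{eq:intro} cannot be improved.

In~\cite[Theorem~6]{MR} the remainder is printed as $O(\max_SN/N_S)$, where $O(\delta)$ is evidently intended. Corollary~\ref{cor:models}(d) gives $O(\delta)$ for a bounded number of facets, and it gives the limit $1-\gamma$ under the sole hypothesis $\delta\to0$. In general the logarithmic factor is necessary: the independence model of $n$ bits has $\delta=2/N$ and $\varepsilon=ng(N/2)-(n-1)g(N)\sim(n+1)/(2N)$.

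Finally, Theorem~\ref{thm:main} applies without further work to every fully observed discrete Bayesian network. One takes a split for each node and each configuration of its parents.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{The main theorem}

\begin{lemma}\label{lem:av}
Let $p\sim\Dir_{\ba}$, let $A\subseteq\X$ be nonempty, and put $b=\alpha(A)$. Then $\av{p(A)}=b/\alpha$ and
\[
\av{\log p(A)}=h(b-1)-h(\alpha-1),\qquad
\av{p(A)\log p(A)}=\frac b\alpha\bigl(h(b)-h(\alpha)\bigr).
\]
\end{lemma}

\begin{proof}
Take independent variables $y_x>0$ with densities proportional to $y_x^{\alpha_x-1}e^{-y_x}$. For $x\in A$ substitute $y_x=sr_x$, where $s=y(A)$ and $r$ is a probability vector on $A$. The Jacobian is proportional to $s^{|A|-1}$, so the density of $(s,r)$ is proportional to
\[
s^{b-1}e^{-s}\cdot\prod_{x\in A}r_x^{\alpha_x-1}.
\]
Euler's integral $\Gamma(b)=\int_0^\infty s^{b-1}e^{-s}\,\mathrm ds$ and its derivative therefore give
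\[
\av s=b,\qquad\av{\log s}=h(b-1)-\gamma,\qquad\av{s\log s}=b\,(h(b)-\gamma).
\]
The case $A=\X$ gives the same formulas for $t=y(\X)$, with $\alpha$ in place of $b$. It also shows that $p=y/t$ has law $\Dir_{\ba}$ and is independent of $t$. The three claims follow by averaging the identities $s=t\,p(A)$, $\log s=\log t+\log p(A)$ and
\[
s\log s=p(A)\,t\log t+t\,p(A)\log p(A).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Almost surely $p$ is strictly positive. For such $p$,
\[
D(p\|q_\theta)=\sum_xp_x\log\frac{p_x}{w_x}-\sum_Bp(B)\log\theta_B .
\]
Non-negativity of the divergence, applied on the blocks of each split, shows that this is smallest at $\theta_B=p(B)/p(C_B)>0$. Hence
\begin{equation}\label{eq:proj}
D(p\|\M)=\sum_xp_x\log\frac{p_x}{w_x}-\sum_Bp(B)\log p(B)+\sum_Cp(C)\log p(C).
\end{equation}
Average this with Lemma~\ref{lem:av}. The multiples of $h(\alpha)$ from the last two sums cancel, because $\sum_B\bar p(B)=\sum_C\bar p(C)$. This proves~\eqref{eq:exact}.

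By~\eqref{eq:proj} at $\bar p$, the right side of~\eqref{eq:exact} turns into $D(\bar p\|\M)$ when $h$ is replaced by $\log+\gamma$. Subtracting gives the equation in~\eqref{eq:bound}, with
\[
\varepsilon=g(\alpha)+\sum_B\bar p(B)\bigl(g(\alpha(B))-g(\alpha(C_B))\bigr).
\]

For $0<b<c$ let $(z,1-z)\sim\Dir_{(b,c-b)}$. Jensen's inequality gives $\av{z\log z}\ge\av z\log\av z$ and $\av{\log z}\le\log\av z$. By Lemma~\ref{lem:av} and the recursion for $h$, these are the two inequalities
\begin{equation}\label{eq:jensen}
0\le g(b)-g(c)\le\frac1b-\frac1c ,
\end{equation}
which also hold for $b=c$. Letting $c\to\infty$ through the integers yields $0\le g(b)\le1/b$. Therefore
\[
0\le\alpha\varepsilon\le1+\sum_B\Bigl(1-\frac{\alpha(B)}{\alpha(C_B)}\Bigr)
=1+\#\text{blocks}-\#\text{splits}=1+d.\qedhere
\]
\end{proof}

\subsection{The special cases}\label{ssec:cases}

\begin{proof}[Proof of Corollary~\ref{cor:point}]
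For positive $q$, apply Theorem~\ref{thm:main} with no splits. Here $\varepsilon=g(\alpha)$ and $0\le\sum_x\bar p_xg(\alpha_x)\le N/\alpha$. The choice $q=u$ gives the entropy. If $q$ has a zero, every expression for $\av{D(p\|q)}$ is $+\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:second}]
The formulas follow from $\av{\log q_x}=h(\beta_x-1)-h(\beta-1)$, from $\av{p_x}=\bar p_x$, and from the value of $\av{H(p)}$. By~\eqref{eq:jensen},
\[
\log\frac{\beta_x}{\beta}-\av{\log q_x}=\frac1{\beta_x}-\frac1\beta-\bigl(g(\beta_x)-g(\beta)\bigr)
\]
lies between $0$ and $1/\beta_x$. For $\bb=\ba$ the recursion for $h$ leaves $\sum_x\bar p_x/\alpha_x-1/\alpha=(N-1)/\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:models}]
We first check that $\M_\Scal$ is a split model. The splits in Section~\ref{ssec:models} give the products of conditional distributions
\[
q_\theta(x)=\prod_{S\in V}\theta_S(x_{S\setminus R_S}\mid x_{R_S}).
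\]
Remove the facets one at a time, children before parents. When $S$ is removed, the variables in $S\setminus R_S$ occur in no other remaining facet, so summing over them deletes the factor $\theta_S$. Thus $q_\theta$ has total mass one, and it lies in $\M_\Scal$ if $\theta$ is positive. Conversely, go through a distribution $\prod_S\Phi_S$ in the same order. Divide $\Phi_S$ by its sum over $x_{S\setminus R_S}$, and multiply the parent's factor by that sum, which depends only on $x_{R_S}$. At the root the sum is the total mass, which is one. This writes the distribution as some $q_\theta$.

The exact formulas for the divergences are now~\eqref{eq:exact} for the four lists of splits. The formula for $\av{H(X_j)}$ is Lemma~\ref{lem:av}, summed over the fibres of $x\mapsto x_j$. In the symmetric case it equals $\log N_j+g(Na)-g(Na/N_j)$.

The other estimates are~\eqref{eq:bound}. The models (a), (c) and (d) contain $u$. In (b) the optimal parameter for $u$ is $\theta_k=L_k/N$, so $D(u\|\M_{\varrho,\nu})=D(u\|\nu)$. It remains to bound $d+1$.

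In (a) it is at most $n\max_jN_j$, and in (b) it equals $K$. In (c) we have $N=\sum_kN_1^{m_k}$, and so
\[
d+1=\sum_k\bigl(1+m_k(N_1-1)\bigr)\le\sum_km_kN_1\le N\max_k\frac{m_k}{N_1^{m_k-1}} .
\]
In (d) choose a root with $N_S=\delta N$. Then
\[
d+1=\delta N+\sum_{S\ne\text{root}}(N_S-N_{R_S}),
\]
and each of these $|V|$ terms is at most $\delta N$. The sets $S\setminus R_S$ partition the variables, so the integers $N_S/N_{R_S}$ with $S\ne\text{root}$ have product $1/\delta$. Hence at most $\log_2(1/\delta)$ terms of the sum are nonzero.
\end{proof}

\end{document}
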